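# What Model Search Costs in Random-X Degrees of Freedom

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical degrees of freedom charges a procedure at one rate, whether it overfits by estimating coefficients or by searching over models. We ask whether the random-X degrees of freedom of Patil, Du and Tibshirani (2024) does the same. It does not: searching is never more expensive than fitting, and we determine how much cheaper it can be. For least squares with Gaussian features and an arbitrary, possibly nonconvex penalty, we identify the region of attainable limits of training error, test error and fixed-X degrees of freedom. The bounds are uniform in the dimension, covariance, signal and penalty. One boundary is the generalized cross-validation identity from the convex theory, and best subset selection attains the other. In the proportional regime, both bounds extend to smooth nonconvex losses. No replica symmetry or stability condition is assumed.

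## 1 Introduction

A regression procedure can acquire complexity in two ways. It can fit, as least squares does on a given set of features. It can also search, as best subset selection does when it decides which features to use. Both raise the covariance between responses and fitted values, and fixed-X optimism depends only on the total. In the fixed-X setting, a degree of freedom spent on search therefore costs the same as one spent on fitting.

Patil, Du and Tibshirani (2024) introduced a random-X version of degrees of freedom, calibrated to least squares by matching optimism at new covariate values. For convex penalties, they showed that it is asymptotically determined by the fixed-X degrees of freedom and the test error. Convex problems, however, do not involve a choice among well-separated competing fits. This suggests a question: *at new covariate values, does a degree of freedom spent on search still cost the same as one spent on fitting?*

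Let $\sigma^2$ be the noise level, $T$ the training error, $R$ the excess test error, and $d$ the fixed-X degrees of freedom divided by $n$. We show that with Gaussian features, every penalized least squares fit with bounded $R$ obeys, up to vanishing errors,

$$
(1-d)^2R\;\le\;T-\sigma^2(1-d)^2\;\le\;(1-d)R. \tag{1}
$$

Every point between the two bounds occurs. Equality on the left is the generalized cross-validation (GCV) identity. The table illustrates the two extremes on pure noise.

| Fixed-X degrees of freedom, divided by $n$ | 0.25 | 0.50 | 0.75 | $\to1$ |
|---|---|---|---|---|
| Random-X, least squares | 0.250 | 0.500 | 0.750 | 1 |
| Random-X, best subset of size $o(n)$ | 0.219 | 0.382 | 0.500 | 0.586 |

### 1.1 Summary and outline

**Bounds for arbitrary penalties.** Section 2 fixes notation. In Section 3 we establish (1) with exponentially small failure probability and no restriction on the number of features. We then deduce two-sided bounds on emergent and intrinsic random-X degrees of freedom.

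**Bounds for general losses.** Section 3.3 extends both inequalities to M-estimators whose loss and penalty may both be nonconvex, such as regression with the Tukey or Cauchy loss.

**Sharpness.** Section 4 computes the limiting degrees of freedom of best subset selection in a sparse regime. It also shows that (1) describes the entire attainable region. Proofs are in the appendices.

### 1.2 Related work

**Degrees of freedom and search.** The fixed-X cost of selection is studied by Ye (1998), Tibshirani (2015), who introduced the term search degrees of freedom, and Mikkelsen and Hansen (2018). Janson, Fithian and Hastie (2015) show that this cost can be arbitrarily large. Rosset and Tibshirani (2020) compare fixed-X and random-X optimism, and prove that the latter is at least as large for least squares on a given set of features.

**Convex estimators.** Equality on the left of (1) is known for convex penalties under proportional asymptotics and suitable regularity conditions; see Bellec (2023) and Section 5.5 of Patil et al. (2024). Bellec and Shen (2022) treat convex losses, and Bellec (2026) develops the related leave-one-out and mean-field theory for general convex penalties.

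**Nonconvex estimators.** Sakata (2016) and Obuchi and Sakata (2019) analyze degrees of freedom and cross-validation for nonconvex penalties by the heuristic replica method. The closest rigorous work we know of is Vilucchio et al. (2025). They prove replica symmetric formulas for weakly convex losses and separable penalties, with isotropic features, under a replicon stability condition. We obtain inequalities instead of formulas, and need none of these conditions.

**Ideas used in the proofs.** Perturbing the data while preserving their law is in the spirit of stochastic stability in spin glasses (Aizenman and Contucci, 1998). One of our two Gaussian comparisons is the classical one of Chevet and Gordon. The other, Lemma 1, adapts Royen's (2014) proof of the Gaussian correlation inequality; see also Latała and Matlak (2017). It plays a role similar to Talagrand's positivity principle. Our extremal examples are versions of Derrida's (1981) random energy model.

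## 2 Preliminaries

### 2.1 Model and estimators

Throughout, $y=X\beta+\varepsilon$. The rows of $X\in\mathbb R^{n\times p}$ are i.i.d. $N(0,\Sigma)$ with $\Sigma$ positive definite, $\beta$ is deterministic, and $\varepsilon\sim N(0,\sigma^2I)$ is independent of $X$. For $a,b\in\mathbb R^n$, write $\langle a,b\rangle_n=a^\top b/n$ and $\|a\|_n^2=\langle a,a\rangle_n$. The Euclidean norm is $|\cdot|$.

We consider any measurable choice of global minimizer

$$
\hat\beta\in\operatorname*{argmin}_{b\in\mathbb R^p}\ \frac1n\sum_{i=1}^n\ell(y_i-x_i^\top b)+\mathrm{pen}(b). \tag{2}
$$

The penalty takes values in $(-\infty,\infty]$, is not identically infinite, and does not depend on the data. It is otherwise arbitrary, provided a minimizer exists. Examples include $\ell_0$ and $\ell_q$ penalties, SCAD, MCP, and rank constraints. The loss is $\ell(t)=t^2/2$ unless stated otherwise.

With $r=y-X\hat\beta$, define

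$$
T=\|r\|_n^2,\qquad R=|\Sigma^{1/2}(\hat\beta-\beta)|^2,\qquad \hat d=\langle\varepsilon,X(\hat\beta-\beta)\rangle_n/\sigma^2 .
$$

### 2.2 Fixed-X and random-X degrees of freedom

The fixed-X degrees of freedom, averaged over $X$, is

$$
\mathrm{df}_F=\frac1{\sigma^2}\sum_{i=1}^n\mathbb E\,\mathrm{Cov}[y_i,x_i^\top\hat\beta\mid X]=n\,\mathbb E\hat d .
$$

We put $d_n=\mathrm{df}_F/n$. This covariance includes the cost of search. For a discontinuous estimator, it generally differs from the expected divergence and from the number of selected features.

The random-X error is $\mathrm{err}_R=\sigma^2+\mathbb ER$, and the random-X optimism is $\mathrm{opt}_R=\mathrm{err}_R-\mathbb ET$. Following Patil et al. (2024), the emergent random-X degrees of freedom $\mathrm{df}_R$ is the $k\in[0,n-1]$ solving

$$
\frac{\mathrm{opt}_R}{\sigma^2}=\frac kn+\frac k{n-k-1}.
$$

The intrinsic version $\mathrm{df}^{\,i}_R$ is the same quantity at $\beta=0$. Uniformly in the optimism,

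$$
\mathrm{df}_R/n=\omega(\mathrm{opt}_R/\sigma^2)+o(1),\qquad \omega(x)=1+x/2-\sqrt{1+x^2/4}.
$$

The function $\omega$ is increasing and Lipschitz, and it inverts $u\mapsto u+u/(1-u)$. We set $\omega(x)=0$ for $x<0$.

## 3 Bounds for arbitrary penalties

### 3.1 Training error, test error and degrees of freedom

**Theorem 1.** *For every $K,\eta>0$ there is $c=c(K,\eta)>0$ with the following property. For all $n,p,\Sigma,\beta,\sigma$ and every penalty, with probability at least $1-c^{-1}e^{-cn}$, either $R>K\sigma^2$, or $-\eta\le\hat d\le1+\eta$ and*

$$
(1-\hat d)^2R-\eta\sigma^2\;\le\;T-\sigma^2(1-\hat d)^2\;\le\;(1-\hat d)R+\eta\sigma^2 .
$$

The proof is in Appendix A. We make three remarks.

- When $\hat d$ is bounded away from 1, the theorem brackets the test error, up to a small error:
$$
\sigma^2\hat d+\frac{T}{1-\hat d}\;\le\;\sigma^2+R\;\le\;\frac{T}{(1-\hat d)^2}.
$$
So GCV is conservative for every penalty, provided that its degrees of freedom include the cost of search.
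- The bound $\hat d\le1+\eta$ contrasts with the unbounded examples of Janson et al. (2015). It says that with Gaussian features and bounded risk, the realized degrees of freedom cannot appreciably exceed $n$.
- By a union bound, the conclusion also holds for a penalty chosen from $e^{o(n)}$ candidates in any data-dependent way.

### 3.2 Emergent and intrinsic degrees of freedom

To pass to expectations, consider a sequence of problems with $n\to\infty$ and $\sigma$ fixed.

**Assumption A.** The variables $R+T$ are uniformly integrable, and $\hat d-d_n\to0$ in probability.

**Corollary 1.** *Under Assumption A, with $E_n=\mathrm{err}_R/\sigma^2$,*

$$
\omega\big(d_nE_n+d_n(1-d_n)\big)-o(1)\;\le\;\mathrm{df}_R/n\;\le\;\omega\big(d_n(2-d_n)E_n\big)+o(1).
$$

The upper bound is the formula of Patil et al. (2024) for convex penalties. Thus, at given test error and fixed-X degrees of freedom, that formula is the worst case over all penalties.

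On pure noise, the test error can be eliminated.

**Corollary 2.** *Let $\beta=0$ and let Assumption A hold.*

1. *If $\mathrm{pen}(tb)\le\mathrm{pen}(b)$ for all $b$ and $t\in(0,1]$, then $\mathrm{df}^{\,i}_R\le\mathrm{df}_F+o(n)$.*
2. *If $\mathrm{pen}(tb)=\mathrm{pen}(b)$ for all $b$ and $t>0$, and $\limsup d_n<1$, then*
$$
\omega(2d_n)-o(1)\;\le\;\mathrm{df}^{\,i}_R/n\;\le\;d_n+o(1). \tag{3}
$$

*When $\beta=0$ and the penalty is the indicator of a cone, convex or not, Assumption A follows from uniform integrability of $R$ alone.*

Part 1 covers the usual shrinkage penalties. Part 2 covers selection without shrinkage, including sparsity and rank constraints. Since fixed-X optimism is $2\sigma^2d_n$, the lower bound in (3) says that random-X optimism is asymptotically at least fixed-X optimism. On pure noise, this extends the comparison of Rosset and Tibshirani (2020) to models chosen from the data.

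### 3.3 General losses

Now let $\ell\ge0$ be a fixed loss with derivative $\psi=\ell'$, such that $\psi'$ is bounded and Lipschitz. Convexity is not required. Applying $\psi$ coordinatewise, define

$$
\hat v=\frac{\langle\varepsilon,\psi(r)\rangle_n}{\sigma^2},\qquad
\hat\kappa=\frac1n\sum_{i=1}^n\psi'(r_i),\qquad
\hat\Lambda=\Big\langle r+\frac{\hat d}{\hat v}\,\psi(r),\ \psi(r)\Big\rangle_n-\sigma^2\hat v .
$$

Both $\hat v$ and $\hat\kappa$ measure the response of $\psi(r_i)$ to $y_i$. The first includes the effect of refitting, while the second holds the fit fixed. For squared loss, $\hat v\approx1-\hat d$ and $\hat\kappa=1$.

**Theorem 2.** *For every $K,\eta>0$ there is $c=c(K,\eta,\ell,\sigma)>0$ with the following property. For all $n$, all $p\le Kn$, all $\Sigma,\beta$ and every penalty, with probability at least $1-c^{-1}e^{-cn}$, the conditions $R\le K\sigma^2$ and $|\hat v|\ge1/K$ imply*

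$$
\hat v\,R-\eta\;\le\;\hat\Lambda\;\le\;\hat\kappa\,R+\eta .
$$

When $\hat v$ and $\hat\kappa$ are positive and bounded away from zero, the excess test error lies between the in-sample quantities $\hat\Lambda/\hat\kappa$ and $\hat\Lambda/\hat v$, up to a small error. Adding $\sigma^2-T$ brackets the realized random-X optimism. For convex problems, the residual distribution described by Bellec and Shen (2022) corresponds to equality on the left.

## 4 Case studies: sharpness

In this section, $\Sigma=I$ and $\beta=0$. The two propositions are proved in Appendix B.

### 4.1 Best subset selection

Consider least squares on the first $k_0$ features together with the best $k$ of the remaining ones.

**Proposition 1.** *Suppose that $k_0/n\to\gamma\in[0,1)$, $k/n\to0$, and $(n-k_0)^{-1}\log\binom{p-k_0}{k}\to c\in[0,\infty)$. Let $d=1-(1-\gamma)e^{-2c}$. Then Assumption A holds, and*

$$
\mathrm{df}_F/n\to d,\qquad \mathrm{df}^{\,i}_R/n\to\omega\Big(d+\frac{d-\gamma^2}{(1-\gamma)^2}\Big).
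$$

Fix $d$ and let $\gamma$ increase from $0$ to $d$, so that degrees of freedom move from search to fitting. The random-X limit increases continuously from $\omega(2d)$ to $d$. Every value in (3) is therefore attained.

The gap is also present under proportional asymptotics. Take $k_0=0$, $k/n\to a$ and $p/n\to ae^{c/a}$ with $c>0$. As $a\to0$, all limit points of $(\mathrm{df}_F/n,\mathrm{df}^{\,i}_R/n)$ approach $(d,\omega(2d))$, since otherwise a diagonal sequence would contradict Proposition 1.

### 4.2 Filling the region

**Proposition 2.** *Let $d\in(0,1)$, $R_0>0$ and $\lambda\in[1-d,1]$. There is a sequence of dimensions and compact constraint sets for which, in $L^1$,*

$$
\hat d\to d,\qquad R\to R_0,\qquad T\to\sigma^2(1-d)^2+\lambda(1-d)R_0 .
$$

Hence no further relation among these three limits holds for all penalties.

### 4.3 Two hypotheses that cannot be dropped

*Minimization.* Take one gradient step, $\hat\beta=tX^\top y/n$, with $p/n\to\gamma$ and $t\gamma\in(0,1)$. Then $\hat d\to t\gamma$ and $R\to t^2\gamma\sigma^2$. The part of $X$ orthogonal to $y$ is independent of $\hat\beta$ given $y$, so $T=\sigma^2(1-\hat d)^2+R+o_P(1)$. This violates the right side of (1).

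*Gaussian features.* Let $\sigma=1$, give $X$ independent random signs as entries, and take $p$ so large that every sign pattern occurs as a column with high probability. Constrain $b$ to be $s>0$ times a coordinate vector. The selected column is $\mathrm{sign}(y)$, so $\hat d\to s\sqrt{2/\pi}$ and $T-(1-\hat d)^2\to(1-2/\pi)s^2$. For small $s$, this violates the left side of (1).

## 5 Discussion

Random-X degrees of freedom separates two sources of complexity that the classical definition merges. For selection on pure noise, the least squares reference model is the most expensive way to spend a given fixed-X budget. Sparse search is the cheapest, and its optimism at new covariates is asymptotically no larger than at the training covariates.

Our results concern global minimizers, and need not apply to the local minimizers that algorithms return. The quantities $\hat d$ and $\hat v$ involve the noise, so they must be estimated before the bounds can be used in practice. We have not determined the best dependence of $c$ on $\eta$, nor whether Theorem 2 holds when $p/n\to\infty$.

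## Appendix A Proofs for Section 3

Theorems 1 and 2 are proved together. We first reduce to unpenalized minimization over a finite subset of a sphere. We then rotate the data in ways that preserve their law. If either inequality failed, one of these rotations would produce a loss below the minimum.

### A.1 Standard Gaussian facts

For a bounded set $D$ in a Euclidean space, let $w(D)=n^{-1/2}\,\mathbb E\sup_{x\in D}h^\top x$, with $h$ standard Gaussian. We use the following facts (Boucheron et al., 2013; Vershynin, 2018).

- **(G1)** *Sudakov–Fernique.* Increasing all increment variances of a centered Gaussian family does not decrease its expected maximum.
- **(G2)** The maximum of finitely many jointly Gaussian variables, with any means, has variance at most their largest variance.
- **(G3)** *Chevet–Gordon.* For a standard Gaussian matrix $X$ with $n$ rows, $\sup_D\|Xx\|_n\le\sup_D|x|+w(D)+o_P(1)$ when $\sup_D|x|$ is bounded.
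- **(G4)** *Sudakov.* The set $D$ can be covered by $\exp\{Cn\,w(D)^2/\rho^2\}$ balls of radius $\rho$.
- **(G5)** *Isoperimetry.* A set of standard Gaussian measure $e^{-o(n)}$ has a Euclidean neighborhood of radius $o(\sqrt n)$ whose measure tends to 1.

We also use *thinning*. In a finite centered Gaussian family with variances $O(1/n)$, deleting one of several indices changes the expected maximum by $O(n^{-1/2})$. A single index has expected maximum zero. So every value between zero and the expected maximum is attained by a nonempty subfamily, up to $O(n^{-1/2})$.

### A.2 A comparison inequality

**Lemma 1.** *Let $u_k\in\mathbb R^n$ and $x_k\in\mathbb R^p$ be finitely many unit vectors, and let $h$ and $X$ be standard Gaussian. For all $t\in(0,1)$,*

$$
\mathbb E\max_k h^\top x_k\;\le\;(1-t)^{-1/2}\,\mathbb E\max_k u_k^\top Xx_k+\frac{2}{t(1-t)} .
$$

If all $x_k^\top x_l$ were nonnegative, this would follow from (G1). The lemma removes that restriction.

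*Proof.* Take $h$ and $X$ independent. Put $A_k=h^\top x_k$, $B_k=u_k^\top Xx_k$, $q_{kl}=x_k^\top x_l$ and $D_{kl}=1-u_k^\top u_l\in[0,2]$. By the Schur product theorem, $(e^{-tD_{kl}})$ is a correlation matrix for each $t\ge0$. Let $Y^t$ be centered Gaussian, independent of $B$, with covariance $C(t)=(q_{kl}e^{-tD_{kl}})$.

*Step 1: symmetric boxes.* Oppenheim's inequality states that $\det(M\circ N)\ge\det M$ when $M$ is positive semidefinite and $N$ is a correlation matrix. Hence each principal minor $m_J(t)$ of $C(t)$ is nondecreasing in $t$.

We now follow Royen. Let $F_t(z)=\mathbb P\{(Y^t_k)^2/2\le z_k\text{ for all }k\}$. For $\Lambda=\mathrm{diag}(\lambda_k)$ with positive entries, the Laplace transform of $F_t$ is $\det(I+\Lambda C(t))^{-1/2}\prod_k\lambda_k^{-1}$. Since $\det(I+\Lambda C(t))=\sum_Jm_J(t)\prod_{k\in J}\lambda_k$, the derivative of the transform in $t$ is

$$
-\frac12\sum_Jm_J'(t)\,\det(I+\Lambda C(t))^{-3/2}\prod_{k\notin J}\lambda_k^{-1}.
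$$

Each summand is the Laplace transform of a nonnegative measure. Indeed, the determinant factor is the transform of a sum of three independent copies of $((Y_k^t)^2/2)_k$, and $\lambda_k^{-1}$ is the transform of Lebesgue measure on the $k$th half-axis. Integrating in $t$, uniqueness of Laplace transforms and right continuity give $F_t\le F_0$. Therefore, for any constants $a_k$ and $x\ge0$,

$$
\mathbb E\max_k(a_k+x|A_k|)\le\mathbb E\max_k(a_k+x|Y^t_k|).
$$

The maximum on the right is the larger of the two identically distributed variables $\max_k(a_k\pm xY^t_k)$. Each has standard deviation at most $x$ by (G2). Hence

$$
\mathbb E\max_k(a_k+xA_k)\le\mathbb E\max_k(a_k+xY^t_k)+x. \tag{4}
$$

*Step 2: iteration.* Let $\varrho^2=1-t+t^2$. For $q\in[-1,1]$ and $D\in[0,2]$,

$$
1-qe^{-tD}\le\varrho^2(1-q)+t\{1-q(1-D)\}.
$$

This is equivalent to $q(1-e^{-tD}-tD)\le t^2(1-q)$. The left side is nonpositive if $q\ge0$, and is at most $2|q|t^2\le t^2(1-q)$ if $q<0$.

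Thus the increments of $Y^t$ are dominated by those of $\varrho A+\sqrt t\,B$. Define $\phi(x,y)=\mathbb E\max_k(xA_k+yB_k)$. Applying (4) conditionally on $B$, and then (G1), gives

$$
\phi(x,y)\le\phi\big(\varrho x,\sqrt{y^2+tx^2}\big)+x .
$$

Iterate from $(1,0)$. The first argument tends to zero, and the square of the second tends to $t/(1-\varrho^2)=1/(1-t)$. The added terms sum to $1/(1-\varrho)\le2/\{t(1-t)\}$. ∎

### A.3 A uniform Taylor expansion

Write $L(a)=n^{-1}\sum_i\ell(a_i)$ and $\kappa(a)=n^{-1}\sum_i\psi'(a_i)$. Below, $n\to\infty$ first and then an angle $\theta\to0$. "With high probability" means with probability tending to 1 as $n\to\infty$. We write $\tilde o(\theta^j)$ for a quantity that, for each $\eta>0$ and all small enough $\theta$, has size at most $\eta\theta^j$ with high probability. Vectors in $\mathbb R^n$ are measured in $\|\cdot\|_n$.

**Lemma 2.** *Let $(a_k,\delta_k)$ be a finite deterministic family with $\|a_k\|_n\le C$ and $|\delta_k|=s_n\le C$. Suppose that $w(\{\delta_k\})$ and $w(\{\psi'(a_k)/\sqrt n\})$ are at most $C\theta$. Let $\xi_k=\tilde X\delta_k$, with $\tilde X$ standard Gaussian. Then, uniformly over $k$, $|t|\le C\theta$ and $\|b\|_n\le C\theta^2$,*

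$$
L(a_k+t\xi_k+b)=L(a_k)+\langle\psi(a_k),t\xi_k+b\rangle_n+\tfrac12t^2s_n^2\,\kappa(a_k)+\tilde o(\theta^2).
$$

The $\delta_k$ need not be distinct. In particular, all $\xi_k$ may equal one standard Gaussian vector.

*Proof.* By (G3), $\max_k\|\xi_k\|_n$ is bounded with high probability. Since $\psi$ is Lipschitz, $b$ contributes $\langle\psi(a_k),b\rangle_n+O(\theta^3)$. So we may take $b=0$. When $|t|M\le1$, the second-order Taylor remainder in one coordinate is at most a constant times

$$
t^2\xi^2\min(|t\xi|,1)\le t^2\{|t|M^3+2(\xi^2-M^2)_+\}.
$$

It thus suffices, given $\eta>0$, to find $M$ such that for small $\theta$, with high probability, both averages

$$
\frac1n\sum_i(\xi_{ki}^2-M^2)_+,\qquad \frac1n\sum_i\psi'(a_{ki})\{\min(\xi_{ki}^2,M^2)-s_n^2\}
$$

have absolute value at most $\eta$ for all $k$.

Choose $M$ so that their expectations have absolute value at most $\eta/3$. For one index $k$, Bernstein's inequality bounds the probability of a deviation of $\eta/3$ by $4e^{-c'n}$, where $c'>0$ does not depend on $\theta$.

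By (G4), the indices split into $e^{O(n\theta)}$ classes, within which $\delta_k$ and $\psi'(a_k)/\sqrt n$ vary by at most $2\sqrt\theta$. For small $\theta$, a union bound handles one representative of each class. Apply (G3) to the set of all within-class differences $\delta_k-\delta_l$, whose width is at most $2C\theta$. This gives $\|\xi_k-\xi_l\|_n=O(\sqrt\theta)$ within all classes simultaneously. Hence both averages vary by $O_M(\sqrt\theta)$ within a class. ∎

### A.4 Reduction to a sphere

Set $\delta=\Sigma^{1/2}(b-\beta)/\sigma$ and $e=\varepsilon/\sigma$, and replace $\ell(t)$ by $\ell(\sigma t)/\sigma^2$. We may then assume that $\sigma=1$, that $(e,X)$ is standard Gaussian, and that $\hat\delta$ minimizes $L(e-X\delta)+\pi(\delta)$ for a deterministic function $\pi$. Also $R=|\hat\delta|^2$. Define

$$
\Theta(e,r)=\big(L(r),\ \|e\|_n^2,\ \|r\|_n^2,\ \langle e,e-r\rangle_n,\ \langle e,\psi(r)\rangle_n,\ \|\psi(r)\|_n^2,\ \langle r,\psi(r)\rangle_n,\ \kappa(r)\big).
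$$

This map is Lipschitz for $\|\cdot\|_n$ on bounded sets, uniformly in $n$.

Suppose that either theorem fails for some $K,\eta$. Taking $c=1/j$ gives a sequence of problems with $n\to\infty$ whose failure events have probability $e^{-o(n)}$. On these events, $\hat\delta$ lies in the ball $B=\{|\delta|^2\le K\}$.

The loss is bounded on $B$ for fixed data, so $\inf_B\pi$ is finite. Normalize it to zero, and fix $\delta_0\in B$ with $\pi(\delta_0)\le1$. Outside an event of exponentially small probability, $\|e\|_n$ and $\|X\delta_0\|_n$ are bounded by constants. In the setting of Theorem 2, so is $\|X\|_{\rm op}/\sqrt n$.

Comparing $\hat\delta$ with $\delta_0$ bounds both $L(r)$ and $\pi(\hat\delta)$. The norm $\|r\|_n$ is bounded too, through $L(r)$ in Theorem 1 and through the operator norm in Theorem 2. So $(|\hat\delta|^2,\pi(\hat\delta),\Theta(e,r))$ lies in a fixed bounded subset of $\mathbb R^{10}$.

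Partition this set into cubes of side $1/n$. Some cube, intersected with the failure event, still has probability $e^{-o(n)}$. Along a subsequence, these cubes converge. Denote the limit of the first coordinate by $s^2$, and that of $\Theta$ by

$$
\Theta_*=(L_*,\,1,\,T_*,\,d,\,v,\,P,\,Q,\,\kappa).
$$

The second entry is 1 because any other limit has exponentially small probability. These limits violate an asserted inequality by at least $\eta$ (by $\eta/\sigma^2$ for Theorem 2, because of the rescaling).

Let $S_n^0$ be the deterministic set of $\delta\in B$ for which $(|\delta|^2,\pi(\delta))$ lies in the projection of the chosen cube. On our event, $\hat\delta$ minimizes $L(e-X\delta)$ over $S^0_n$ up to $1/n$.

Append to each point of $S_n^0$ one coordinate of size at most $n^{-1/2}$, so that all points have the same norm $s_n>0$, with $s_n\to s$. Append an independent Gaussian column to $X$. Let $S_n$ be a finite $(np)^{-1}$-net of the lifted set. Outside an event of exponentially small probability, these operations change every residual by $O(n^{-1/2})$ in $\|\cdot\|_n$. Thus, with probability $e^{-o(n)}$:

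- **(a)** some $\delta_*\in S_n$ has $\Theta(e,e-X\delta_*)=\Theta_*+o(1)$;
- **(b)** every $\delta\in S_n$ has $L(e-X\delta)\ge L_*-o(1)(1+\|e-X\delta\|_n)$.

Moving $(e,X)$ by Euclidean distance $o(\sqrt n)$ changes $e$ and all these residuals by $o(1)$ in $\|\cdot\|_n$. By (G5), properties (a) and (b) therefore hold with high probability, after enlarging the $o(1)$ terms.

### A.5 Two exchange arguments

**Lemma 3.** *In the setting above, let $\Gamma=v-Q+s^2\kappa$. Then*

$$
dv\ge0,\qquad \Gamma\ge0,\qquad d^2P\le dv\,\Gamma. \tag{5}
$$

*If $v\ne0$, then also*

$$
\Gamma\le dP/v+s^2(\kappa-v). \tag{6}
$$

*Proof.* Choose $\delta_*$ in (a) as a function of $(e,X)$, and let $r=e-X\delta_*$. Let $\tilde X,g,h$ be independent standard Gaussian arrays of the same sizes as $X,e,\delta_*$, independent of $(e,X)$. With $\bar e=e/|e|$, define

$$
\mathcal R_\alpha(X)=X+\bar e\,\{(\cos\alpha-1)X^\top\bar e+(\sin\alpha)h\}^\top .
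$$

This rotates the component of $X$ along $e$ toward $h$. Given $e$, the result is again standard Gaussian. Since $\|e\|_n\to1$,

$$
\mathcal R_\alpha(X)\delta=X\delta+\big\{(\cos\alpha-1)\langle e,X\delta\rangle_n+(\sin\alpha)h^\top\delta/\sqrt n\big\}e+o_P(1) \tag{7}
$$

whenever the two inner products are bounded.

In both parts of the proof, we build a standard Gaussian matrix $X_1$, put $r_1(\delta)=e-X_1\delta$, and apply Lemma 2 conditionally on $(e,X_1)$ to a set $V$ with $w(V)=O(\theta)$. Its second width hypothesis then holds too. For squared loss, $\psi'$ is constant. For $p\le Kn$, the map $\delta\mapsto\psi'(r_1(\delta))/\sqrt n$ has a bounded Lipschitz constant with high probability, and (G1) applies.

**Proof of (5).** Put $X_1=\mathcal R_\theta(X)$ and $z=(\sin\theta)X^\top\bar e-(\cos\theta)h$. The vector $z$ is standard Gaussian and independent of $(e,X_1)$. By (7), $r_1(\delta_*)=r+(1-\cos\theta)d\,e+o_P(1)$. So $\delta=\delta_*$ satisfies

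$$
L(r_1(\delta))=L_*+\tfrac12\theta^2dv+\tilde o(\theta^2),\qquad \Theta(e,r_1(\delta))=\Theta_*+\tilde o(1). \tag{8}
$$

Let $V$ consist of all $\delta\in S_n$ satisfying (8) with errors at most $\eta_\theta\theta^2$ and $\eta_\theta$. Here $\eta_\theta\to0$ slowly enough that $\delta_*\in V$ with high probability. The set $V$ depends only on $(e,X_1)$.

We have $z^\top\delta_*/\sqrt n\to d\sin\theta$ in probability, and $z$ is independent of $V$. By (G2) and the symmetry of $z$, it follows that $w(V)\ge|d|\sin\theta-o_P(1)$. Thin $V$ so that $w(V)=|d|\sin\theta+o_P(1)$.

If $P>0$, apply Lemma 1 with $t=n^{-1/4}$ to the directions of $\psi(r_1(\delta))$ and $\delta$, for $\delta\in V$. With (G2), this gives some $\delta\in V$ for which

$$
\langle\psi(r_1(\delta)),\tilde X\delta\rangle_n\ge\theta|d|\sqrt P-\tilde o(\theta).
$$

If $P=0$, any point of $V$ chosen independently of $\tilde X$ has this property.

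Fix $\lambda\ge0$ and put $X'=\cos(\lambda\theta)X_1+\sin(\lambda\theta)\tilde X$. Then

$$
e-X'\delta=r_1(\delta)-\sin(\lambda\theta)\tilde X\delta+\{1-\cos(\lambda\theta)\}X_1\delta .
$$

On $V$ we have $\langle\psi(r_1(\delta)),X_1\delta\rangle_n=v-Q+\tilde o(1)$. Lemma 2 and (8) give

$$
L(e-X'\delta)\le L_*+\tfrac12\theta^2\big\{dv-2\lambda|d|\sqrt P+\lambda^2\Gamma\big\}+\tilde o(\theta^2).
$$

But $(e,X')$ has the same law as $(e,X)$, so (b) applies to it. The expression in braces is therefore nonnegative for all $\lambda\ge0$. This implies (5).

**Proof of (6).** Since $v\neq0$, we have $P>0$. This time put

$$
X_1=(\cos\theta)X+(\sin\theta)\tilde X,\qquad X_2=(\sin\theta)X-(\cos\theta)\tilde X .
$$

Then $e,X_1,X_2$ are independent. Let $U=X\delta_*$ and $\xi=\tilde X\delta_*$. The vector $\xi$ is $N(0,s_n^2I)$ and independent of $(e,X)$, and $r_1(\delta_*)=r-(\sin\theta)\xi+(1-\cos\theta)U$. Lemma 2 for a single index shows that $\delta=\delta_*$ satisfies

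$$
L(r_1(\delta))=L_*+\tfrac12\theta^2\Gamma+\tilde o(\theta^2),\qquad \Theta(e,r_1(\delta))=\Theta_*+\tilde o(1). \tag{9}
$$

Coordinatewise, $\psi(r_1(\delta_*))=\psi(r)-(\sin\theta)\psi'(r)\xi+O(\theta^2(\xi^2+|U|))$. Therefore

$$
\langle\psi(r_1(\delta_*)),X_2\delta_*\rangle_n=\theta(v-Q)+\theta s^2\kappa+\tilde o(\theta)=\theta\Gamma+\tilde o(\theta). \tag{10}
$$

Define $V$ from (9) as before. For $\delta\in V$, let $u_\delta=\psi(r_1(\delta))/\|\psi(r_1(\delta))\|_n$. Conditionally on $(e,X_1)$, (10) and (G2) give the first inequality in

$$
\frac{\theta\Gamma}{\sqrt P}-\tilde o(\theta)\le\mathbb E_{X_2}\max_V\langle u_\delta,X_2\delta\rangle_n\le\mathbb E_{g,h}\max_V\Big\{s_n\langle g,u_\delta\rangle_n+\frac{h^\top\delta}{\sqrt n}\Big\}.
$$

The second follows from (G1), because $1-ab\le(1-a)+(1-b)$ for $a,b\in[-1,1]$.

Since $\Gamma\ge0$, we can thin $V$ until the last expectation equals $\theta\Gamma/\sqrt P+\tilde o(\theta)$. Jensen's inequality then gives $w(V)=O(\theta)$. Let $\delta$ attain the last maximum, and put $x=h^\top\delta/\sqrt n$. By (G2), $x=O(\theta)$ with high probability, and

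$$
s\langle g,\psi(r_1(\delta))\rangle_n+\sqrt P\,x=\theta\Gamma+\tilde o(\theta). \tag{11}
$$

Set $\varphi=\theta s$ and $\alpha=\theta\sqrt P/v$, and define

$$
e'=(\cos\varphi)e-(\sin\varphi)g,\qquad X'=\mathcal R_\alpha(X_1).
$$

Given $(e,g)$, the matrix $X'$ is standard Gaussian. So $(e',X')$ has the same law as $(e,X)$. By (7),

$$
e'-X'\delta=r_1(\delta)-(\sin\varphi)g-\big(\tfrac12\varphi^2-\tfrac12\alpha^2d+\alpha x\big)e+\tilde o(\theta^2).
$$

Apply Lemma 2 with all $\xi_k=g$, and use (9) and (11):

$$
\begin{aligned}
L(e'-X'\delta)&=L_*+\tfrac12\theta^2\Gamma-\theta^2\Gamma+\tfrac12\varphi^2(\kappa-v)+\tfrac12\alpha^2dv+\tilde o(\theta^2)\\
&=L_*+\tfrac12\theta^2\big\{s^2(\kappa-v)+dP/v-\Gamma\big\}+\tilde o(\theta^2).
\end{aligned}
$$

By (b), the expression in braces is nonnegative. ∎

### A.6 Proofs of Theorems 1 and 2

For Theorem 2, we have $|v|\ge1/K$. Then (5) gives $dP/v\le\Gamma$: divide by $dv>0$ if $d\ne0$, and use $\Gamma\ge0$ if $d=0$. Together with (6), this rearranges to

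$$
vs^2\le Q+dP/v-v\le\kappa s^2 .
$$

This contradicts the violation found in Section A.4.

For Theorem 1, we have $v=1-d$, $P=Q=T_*$, $\kappa=1$ and $\Gamma=1-d-T_*+s^2$. By (5), $d\in[0,1]$ and $dT_*\le(1-d)\Gamma$. The latter says that

$$
T_*\le(1-d)^2+(1-d)s^2 .
$$

For $d<1$, (6) says that $T_*\ge(1-d)^2(1+s^2)$, and for $d=1$ this is trivial. Again we have a contradiction. ∎

### A.7 Proofs of Corollaries 1 and 2

We have $\sigma^2|\hat d|\le\|\varepsilon\|_n^2+\|\varepsilon\|_n\sqrt T$, so $\hat d$ is uniformly integrable and $d_n$ is bounded. Since $R$ is tight, the inequalities of Theorem 1 hold with $o_P(1)$ errors, and with $d_n$ in place of $\hat d$. Taking expectations gives

$$
(1-d_n)^2E_n-o(1)\le\mathbb ET/\sigma^2\le(1-d_n)^2+(1-d_n)(E_n-1)+o(1). \tag{12}
$$

Subtracting from $E_n$ and applying $\omega$ proves Corollary 1.

Now let $\beta=0$. In part 1 of Corollary 2, comparing $\hat\beta$ with $t\hat\beta$ as $t\uparrow1$ gives $\langle X\hat\beta,r\rangle_n\ge0$. Thus

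$$
T\le\langle y,r\rangle_n=\|\varepsilon\|_n^2-\sigma^2\hat d,\qquad\text{so}\qquad \mathbb ET\le\sigma^2(1-d_n). \tag{13}
$$

Pass to a subsequence with $d_n\to d\in[0,1]$. If $d=1$, the claim is immediate. Otherwise (12) and (13) give $E_n\le1/(1-d)+o(1)$. Corollary 1 then bounds $\mathrm{df}^{\,i}_R/n$ by $\omega(d+d/(1-d))+o(1)=d+o(1)$.

In part 2, $t$ may also exceed 1, so (13) holds with equality. The right side of (12) gives $E_n\ge1+d_n-o(1)$. Hence $\mathrm{opt}_R/\sigma^2\ge2d_n-o(1)$.

Finally, for a cone constraint, $T\le\|\varepsilon\|_n^2$ is uniformly integrable. If $R$ is tight, then with high probability $T$ is the minimum training error over the part of the cone where $|\Sigma^{1/2}b|^2\le\sqrt n$. The square root of this restricted minimum is an $O(n^{-1/4})$-Lipschitz function of standard Gaussians, so it concentrates. Equality in (13) transfers the concentration to $\hat d$. ∎

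## Appendix B Proofs for Section 4

We take $\sigma=1$.

### B.1 Proof of Proposition 1

**No forced features.** Let $k_0=0$ and $k\ge1$; the case $k=0$ is trivial. For a fixed subset $J$ of size $k$, let $B_J$ be the residual sum of squares divided by $|y|^2$. The two factors in the polar decomposition of $X_J$ are independent. Standard Wishart theory therefore gives

$$
B_J\sim\mathrm{Beta}\Big(\frac{n-k}2,\frac k2\Big),\qquad |\hat\beta_J|^2=\frac{|y|^2(1-B_J)}{W_J},
$$

where $W_J\sim\chi^2_{n-k+1}$ is independent of $B_J$. Since $k=o(n)$, the beta density gives $\mathbb P(B_J\le x)\le x^{n/2}e^{o(n)}$ for fixed $x\in(0,1)$. A union bound yields $\min_JB_J\ge e^{-2c}-o_P(1)$.

For the reverse inequality, we may assume $c>0$. Split the features into $k$ groups of size $M=\lfloor p/k\rfloor$, discarding any remainder. Then $M\to\infty$ and $k\log M=(c+o(1))n$. Visit the groups in turn, and regress the current residual on the best single column in each group.

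Let $a=(n-1)/2$. Each step reduces $a$ times the logarithm of the residual sum of squares by the maximum of $M$ independent copies of $-a\log\mathrm{Beta}(a,1/2)$. These reductions are independent across steps. For $a\ge1$, one copy has density

$$
\frac{e^{-x}(1-e^{-x/a})^{-1/2}}{a\,\mathrm B(a,1/2)}\ge\frac{e^{-x}}{2\sqrt x},\qquad x>0 .
$$

So, for fixed $\eta>0$, each maximum exceeds $(1-\eta)\log M$ with probability tending to 1. By Markov's inequality, all but an $o_P(1)$ fraction of the steps achieve this. The resulting fit uses $k$ features, and therefore $\min_JB_J\to e^{-2c}$ in probability.

Next, $\mathbb P(|W_J/n-1|>\eta)\le e^{-c_\eta n}$ for large $n$. By independence, the expected number of subsets with both $B_J\le x$ and $|W_J/n-1|>\eta$ is at most

$$
\exp\{n(c+\tfrac12\log x-c_\eta+o(1))\}.
$$

This tends to zero for $x$ slightly above $e^{-2c}$, or for $x=1$ when $c=0$. The selected subset thus has $W_J/n\to1$. Writing $d_0=1-e^{-2c}$, we obtain $T\to1-d_0$ and $R\to d_0$ in probability.

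With $\nu=n-k+1$, Chernoff's bound and a union bound give $\mathbb P(\min_JW_J\le x\nu)\le(Cx)^{\nu/2}$ for $0<x<1$. Hence $n/\min_JW_J$ has bounded fourth moment for large $n$. Since $R\le|y|^2/\min_JW_J$, both limits also hold in $L^1$.

**Forced features.** Write $X=[X_0,X_1]$, with $X_0$ the forced block. Projecting off $X_0$ shows that $\hat\beta_1$ solves the preceding problem with $n-k_0$ observations. Thus $|\hat\beta_1|^2\to d_0$ and $T\to(1-\gamma)(1-d_0)=1-d$ in $L^1$. Equality in (13) gives $\hat d\to d$ in $L^1$.

Given $X_0$, the projections of $y$ and $X_1$ onto its column space are independent of $\hat\beta_1$. Hence

$$
\hat\beta_0\mid X_0,\hat\beta_1\sim N\big(0,(1+|\hat\beta_1|^2)(X_0^\top X_0)^{-1}\big).
$$

So $|\hat\beta_0|^2$ has the law of $(1+|\hat\beta_1|^2)\chi^2_{k_0}/\chi^2_{n-k_0+1}$, with independent factors. It follows that $1+R\to(1+d_0)/(1-\gamma)$ in $L^1$. Substituting $d_0=(d-\gamma)/(1-\gamma)$ gives

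$$
\mathrm{opt}_R\to\frac{1+d_0}{1-\gamma}-(1-d)=d+\frac{d-\gamma^2}{(1-\gamma)^2}. \qquad ∎
$$

### B.2 Proof of Proposition 2

Let $s=\sqrt{R_0}$ and $d_0=1-(1-d)/\lambda\in[0,d]$. Define

$$
I(a,b)=\tfrac12(a^2+b^2-1)-\log b,\qquad (a_0,b_0)=\big(d_0/s,\sqrt{1-d_0}\big),\qquad c=I(a_0,b_0).
$$

Take a first block of $\lceil e^{cn}\rceil$ features, and require its coefficient vector to be $s$ times a coordinate vector. Let $a_j$ be the signed component of column $j$ along $y$, and $b_j$ the norm of its orthogonal component, both measured in $\|\cdot\|_n$. The corresponding residual $r_j$ has $\|r_j\|_n^2=(\|y\|_n-sa_j)^2+s^2b_j^2$.

The pairs $(a_j,b_j)$ are i.i.d. and obey a large deviation principle with rate $I$. If $d_0>0$, a union bound and independence show that the set of these pairs converges in probability to $\{I\le c\}$ in Hausdorff distance. At $(a_0,b_0)$, the gradient of $(1-sa)^2+s^2b^2$ equals $-2s^2(1-d_0)/d_0$ times the gradient of $I$. By strict convexity, $(a_0,b_0)$ is its unique minimizer on $\{I\le c\}$. If $d_0=0$, there is one column, and its pair converges to $(a_0,b_0)=(0,1)$.

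In either case, every $j$ that minimizes $\|r_j\|_n$ up to $o_P(1)$ satisfies

$$
\langle y,r_j\rangle_n\to1-d_0,\qquad \|r_j\|_n^2\to f^2:=(1-d_0)^2+s^2(1-d_0).
$$

Add a second block of $n^2$ features, with coefficients in the Euclidean ball of radius $(1-\lambda)f/\sqrt n$. It contributes $o(1)$ to $R$. All $n$ singular values of this block are $n(1+o_P(1))$. Its fitted values therefore fill an ellipsoid that lies between two $\|\cdot\|_n$-balls of radius $(1-\lambda)f+o_P(1)$.

The joint minimizer consequently selects a nearly optimal $j$, and its residual is $\lambda r_j+o_P(1)$. Thus

$$
1-\hat d\to\lambda(1-d_0)=1-d,\qquad T\to\lambda^2f^2=(1-d)^2+\lambda(1-d)R_0 .
$$

Convergence in $L^1$ follows because $R$ is bounded and $T\le\|r_1\|_n^2$. ∎
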